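\documentclass[twoside,12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cA}{\mathcal A}\newcommand{\cB}{\mathcal B}\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}\newcommand{\cH}{\mathcal H}\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}\newcommand{\cN}{\mathcal N}\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}\newcommand{\cT}{\mathcal T}\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\renewcommand{\Re}{\operatorname{Re}}\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\step}[1]{\par\medskip\noindent{\bf #1.}\quad}

\begin{document}

\title{Instability caused by steady stirring in a viscous Cahn--Hilliard system with dynamic boundary conditions and unequal viscosities}
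\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent In this paper, we ask whether steady stirring can unmix a mixture that is stable at rest. The model is the convective viscous Cahn--Hilliard system with dynamic boundary conditions of Colli, Gilardi and Sprekels, with velocity $Uw(x)$. Suppose that the ratio $\theta$ of the bulk and surface viscosity coefficients differs from~$1$. We prove that every nonzero incompressible no-slip field $w$ of class $C^2$ destabilizes every homogeneous equilibrium when $U$ is large. The growth rate is asymptotic to $\gamma_*\sqrt U$, and we identify $\gamma_*>0$. If the bulk and surface potentials are the same convex singular function, then, for large $U$, the solution with Baire-generic initial datum has no limit as time tends to infinity, although all equilibria are constant. The no-slip condition cannot be dropped. For the rigid rotation of the unit ball, and a homogeneous equilibrium at which both potentials have nonnegative second derivative, large amplitudes give linear stability if $\theta<1$, a growth rate of order $U^{1/2}$ if $1<\theta\le4+2\sqrt2$, and a growth rate of order $U^{4/7}$ if $\theta>4+2\sqrt2$.
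\end{abstract}

\section{Introduction}

Let $\Omega\subset\mathbb R^3$ be a bounded domain with smooth boundary $\Gamma$. We write $\nu$ for the outer unit normal and $\nabla_\Gamma$, $\Delta_\Gamma$ for the gradient and the Laplacian on $\Gamma$. We are concerned with the following system, posed for $t>0$:
\begin{align}
&\partial_t\rho+Uw\cdot\nabla\rho-\Delta\mu=0,
&&\tau_\Omega\partial_t\rho-\Delta\rho+f'(\rho)=\mu &&\text{in }\Omega,\label{s1}\\
&\partial_t\rho_\Gamma+\partial_\nu\mu-\Delta_\Gamma\mu_\Gamma=0,
&&\tau_\Gamma\partial_t\rho_\Gamma+\partial_\nu\rho-\Delta_\Gamma\rho_\Gamma+f_\Gamma'(\rho_\Gamma)=\mu_\Gamma &&\text{on }\Gamma,\label{s2}
\end{align}
with $\rho_\Gamma=\rho_{|\Gamma}$, $\mu_\Gamma=\mu_{|\Gamma}$ and $\rho(0)=\rho_0$. The unknowns are the order parameter $\rho$ and the chemical potential $\mu$ of a binary mixture, and $\tau_\Omega,\tau_\Gamma>0$ are viscosity coefficients. The model case for $f$ and $f_\Gamma$ is the logarithmic potential
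\begin{equation}\label{flog}
c_1\bigl((1+r)\ln(1+r)+(1-r)\ln(1-r)\bigr)-c_2r^2,\qquad c_1>0,
\end{equation}
which is convex if $c_2\le c_1$.

This is the state system of the velocity control problem of Colli, Gilardi and Sprekels \cite{CGSc}. We have inserted the simplest controls: a stirrer with a fixed divergence-free profile $w=w(x)$, run at a constant amplitude $U>0$. Our question is the following.

\medskip\noindent
{\bf (Q)}\quad Can such a stirrer unmix a mixture that is stable at rest?
\medskip

One expects that it cannot. If $f=f_\Gamma$ is convex, then the only stationary solutions are constants, whatever the flow. If moreover $\tau_\Omega=\tau_\Gamma$, then every solution converges to a constant. However, the theory of \cite{CGSw,CGSc} admits any value of
\[
\theta:=\tau_\Omega/\tau_\Gamma,
\]
and for $\theta\ne1$ the answer is positive for \emph{every} nonzero $C^2$ profile that vanishes on $\Gamma$. For such profiles and large $U$, we prove the following.
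\begin{itemize}
\item Each homogeneous equilibrium is linearly unstable, with growth rate $(\gamma_*+o(1))\sqrt U$. The constant $\gamma_*>0$ does not depend on the potentials, and the number of unstable eigenvalues tends to infinity (Theorem~\ref{Tlin}).
\item For the singular potentials described in (A2) below, the Baire-generic solution comes close to a pure phase $\pm1$, somewhere in $\overline\Omega$, at arbitrarily late times (Theorem~\ref{Tnon}). If in addition $f=f_\Gamma$ is convex, it has no limit as $t\to\infty$ (Corollary~\ref{Cconv}).
\end{itemize}
If the fluid slips along the wall, the answer may depend on which viscosity is larger. We settle the linear problem for the fast rigid rotation of the unit ball, at equilibria where $f''$ and $f_\Gamma''$ are nonnegative (Theorem~\ref{Tball}). There is stability for $\theta<1$ and instability for $\theta>1$. The exponent of the growth rate jumps from $1/2$ to $4/7$ when $\theta$ exceeds $4+2\sqrt2$.

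The mechanism is as follows. For large $U$, the leading bulk equation is $(1-\tau_\Omega\Delta)\partial_t\rho+Uw\cdot\nabla\rho=0$. Unlike pure transport, it has a compact generator, so it produces waves with frequencies of order $U$. For these waves, $\mu\approx\tau_\Omega\partial_t\rho$ in $\Omega$ and $\mu_\Gamma\approx\tau_\Gamma\partial_t\rho_\Gamma$ on $\Gamma$. If $\theta\ne1$, the two trace conditions then force a boundary layer of width $U^{-1/2}$. Under the no-slip condition, this layer amplifies every one of the waves.

We now comment on related work. Well-posedness for \eqref{s1}--\eqref{s2} is proved in \cite{CGSw}, and optimal velocity control is studied in \cite{CGSc,GS}. The approach to stationary states is established in \cite{CGSl} and, for a nonviscous bulk--surface system, in \cite{KPSY}, where a pullback attractor is also constructed. Both convergence results assume that the velocity decays in time.

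The literature on strong stirring deals mainly with its stabilizing effect. We refer to \cite{BHN,CKRZ} for advection--diffusion operators and to \cite{FFHMQ,FFIT} for the nonviscous Cahn--Hilliard equation on the torus. In particular, \cite{FFIT} shows that sufficiently mixing flows prevent phase separation. We do not know of an earlier result in which a steady incompressible flow destabilizes a Cahn--Hilliard system with convex free energy.

Several of our ideas have precedents. A flow acting unequally on two components can destabilize an activator--inhibitor system \cite{RM}. The closest analogue of our mechanism is the damping of fast acoustic waves by a viscous boundary layer \cite{DGLM}, where the same square root law appears with the opposite sign. Our compactness argument is in the spirit of \cite{BHN}. The use of a resolvent bound on a vertical line together with weighted $L^2$ spaces is borrowed from \cite{Mik}.

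The plan of the paper is this. Section~\ref{Sres} contains the assumptions and the results. Section~\ref{Slin} treats the linearized system, Section~\ref{Snon} the nonlinear one, and Section~\ref{Sball} the rotating ball.

Throughout, $c$ and $C$ are positive constants that may change from line to line. They do not depend on $U$ or on the spectral parameter unless we say so. Square roots are principal values, and $A\asymp B$ means $cB\le A\le CB$.

\section{General assumptions and main results}\label{Sres}

We abbreviate $\tau:=\tau_\Omega$ and $\sigma:=\tau_\Gamma$, and we use the spaces
\begin{gather*}
\cH:=L^2(\Omega)\times L^2(\Gamma),\qquad
\cV:=\{(v,v_\Gamma)\in H^1(\Omega)\times H^1(\Gamma):\ v_\Gamma=v_{|\Gamma}\},\\
\cW:=\cV\cap\bigl(H^2(\Omega)\times H^2(\Gamma)\bigr),
\end{gather*}
complexified in spectral arguments. A pair $(v,v_\Gamma)$ is denoted simply by $v$. The inner product and norm of $\cH$ are $(\cdot,\cdot)$ and $\|\cdot\|$. The norms of $L^2(\Gamma)$ and $C^0(\overline\Omega)$ are $\|\cdot\|_\Gamma$ and $\|\cdot\|_\infty$. Let $\cH_0$ be the orthogonal complement of the pair $(1,1)$ in $\cH$, and let $\cP$ be the orthogonal projection onto $\cH_0$. Our assumptions are:
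\begin{description}
\item[(A1)] $\tau>0$ and $\sigma>0$.
\item[(A2)] $f=f_1+f_2$ and $f_\Gamma=f_{\Gamma1}+f_{\Gamma2}$, with $f_2,f_{\Gamma2}\in C^3[-1,1]$ and convex $f_1,f_{\Gamma1}\in C^3(-1,1)$. Both $f_1'$ and $f_{\Gamma1}'$ tend to $\pm\infty$ at $\pm1$, and $|f_1'|\le C(1+|f_{\Gamma1}'|)$.
\item[(A3)] $w\in C^2(\overline\Omega)^3$ does not vanish identically, $\operatorname{div}w=0$ in $\Omega$, and $w=0$ on $\Gamma$.
\end{description}
For $m\in(-1,1)$, the initial data with mean value $m$ form the set
\[
X_m:=\{\rho_0\in\cW\text{ real}:\ \rho_0-m\in\cH_0,\ \|\rho_0\|_\infty<1\}.
\]
With the topology of $\cW$, it is a Baire space. We rely on the following result of \cite{CGSw}, in the form recalled in \cite[Sect.~2]{CGSc}.

\begin{theorem}\label{Twp}
Assume {\rm(A1)--(A3)}, and let $U>0$ and $\rho_0\in X_m$. Then \eqref{s1}--\eqref{s2} has a unique solution such that, for every $T>0$,
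\[
\mu\in L^\infty(0,T;\cW),\qquad \rho\in W^{1,\infty}(0,T;\cH)\cap H^1(0,T;\cV)\cap L^\infty(0,T;\cW).
\]
Moreover, $\rho(t)-m\in\cH_0$ for all $t$, and $\max_{0\le t\le T}\|\rho(t)\|_\infty<1$ for every $T$.
\end{theorem}

We set $\mathfrak a(\phi,\psi):=\int_\Omega\nabla\phi\cdot\nabla\overline\psi+\int_\Gamma\nabla_\Gamma\phi_\Gamma\cdot\nabla_\Gamma\overline\psi_\Gamma$ and
\[
\cA v:=(-\Delta v,\ \partial_\nu v-\Delta_\Gamma v_\Gamma),\qquad
\cB v:=(w\cdot\nabla v,\ 0),\qquad \cT v:=(\tau v,\ \sigma v_\Gamma).
\]
By \cite[Lem.~3.1]{CGSw}, the self-adjoint operator in $\cH$ associated with the form $\mathfrak a$ on $\cV$ is $\cA$ with domain $\cW$, and
\begin{equation}\label{ell}
\|v\|_\cW\le C(\|\cA v\|+\|v\|_\cV).
\end{equation}
Let $\cN$ be the inverse of $\cA$ on $\cH_0$. Since $w$ is divergence free and tangent to $\Gamma$,
\begin{equation}\label{skew}
(\cB\phi,\psi)=-(\phi,\cB\psi)\qquad\text{for }\phi,\psi\in\cV.
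\end{equation}
In particular, $\cN\cB$ extends to a bounded operator from $\cH$ to $\cH_0$. With $F(\rho):=(f'(\rho),f_\Gamma'(\rho_\Gamma))$, the system reads
\begin{equation}\label{abs}
\rho'+U\cB\rho+\cA\mu=0,\qquad \mu=\cT\rho'+\cA\rho+F(\rho).
\end{equation}
Applying $\cN$ to the first equation gives the equivalent form
\begin{equation}\label{red}
\cG\rho'+\cA\rho+\cP F(\rho)=-U\cN\cB\rho,\qquad \cG:=\cN+\cP\cT .
\end{equation}
The operator $\cG$ is bounded, self-adjoint and coercive on $\cH_0$.

The constant $m$ is an equilibrium if and only if $f'(m)=f_\Gamma'(m)$. Linearizing at $m$ leads to the eigenvalue problem
\begin{equation}\label{eig}
\lambda\xi+U\cB\xi+\cA\eta=0,\qquad \eta=\lambda\cT\xi+\cA\xi+\cM\xi,\qquad 0\ne\xi\in\cW\cap\cH_0,\ \ \eta\in\cW,
\end{equation}
where $\cM\xi:=(a\xi,b\xi_\Gamma)$ with $a=f''(m)$ and $b=f_\Gamma''(m)$. We allow arbitrary $a,b\in\mathbb R$. The eigenvalues are those of $\cL-\cG^{-1}\cP\cM$, where
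\[
\cL:=-\cG^{-1}(\cA+U\cN\cB).
\]
This is a bounded perturbation of $-\cG^{-1}\cA$, which is negative and self-adjoint for the inner product $(\cG\cdot,\cdot)$ and has a compact resolvent. Hence every right half-plane contains only finitely many eigenvalues. We call
\[
\Lambda(U):=\sup\{\Re\lambda:\ \lambda\text{ is an eigenvalue of \eqref{eig}}\}
\]
the growth rate.

To describe the waves mentioned in the introduction, we give $\cV$ the inner product
\[
[\phi,\psi]:=\int_\Omega\phi\overline\psi+\theta\int_\Gamma\phi\overline\psi+\tau\,\mathfrak a(\phi,\psi)
\]
and define $\cS:\cV\to\cV$ by $[\cS\phi,\psi]=-(\cB\phi,\psi)$.

\begin{lemma}\label{Lwave}
Assume {\rm(A1)} and {\rm(A3)}. Then $\cS$ is compact, skew-adjoint and of infinite rank. If $\cS e=i\omega e$ with $\omega\ne0$ and $e\ne0$, then $e\in\cW$ and $e_\Gamma\ne0$.
\end{lemma}

\begin{proof}
The first two properties follow from \eqref{skew} and the compactness of the embedding $\cV\subset\cH$. There are infinitely many test functions $\phi$ with disjoint supports and $w\cdot\nabla\phi\not\equiv0$, so the rank is infinite. The eigenvalue equation gives $\cA e\in\cH$. Thus $e\in\cW$ and
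\[
i\omega(e-\tau\Delta e)+w\cdot\nabla e=0\ \text{ in }\Omega,\qquad e_\Gamma+\sigma(\partial_\nu e-\Delta_\Gamma e_\Gamma)=0\ \text{ on }\Gamma .
\]
If $e_\Gamma=0$, then $\partial_\nu e=0$. The extension of $e$ by zero then belongs to $H^2(\mathbb R^3)$, satisfies $|\Delta e|\le C(|e|+|\nabla e|)$, and vanishes on an open set. By unique continuation \cite{Aro}, it vanishes identically.
\end{proof}

In each eigenspace of $\cS$ with nonzero eigenvalue, we choose a basis that is orthonormal for $[\cdot,\cdot]$ and whose traces are orthogonal in $L^2(\Gamma)$. This gives a sequence $(e_j)$ with $\cS e_j=i\omega_je_j$, where the $\omega_j$ are real and nonzero and tend to zero. We put
\[
c_0:=\frac{(\theta-1)^2}{\sqrt\tau},\qquad
\delta_j:=c_0\sqrt{i\omega_j}\int_\Gamma|e_j|^2,\qquad
\gamma_j:=\Re\delta_j=c_0\sqrt{\frac{|\omega_j|}2}\int_\Gamma|e_j|^2 .
\]
If $\theta\ne1$, then $0<\gamma_j\to0$, and so $\gamma_*:=\max_j\gamma_j$ exists and is positive.

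\begin{theorem}\label{Tlin}
Assume {\rm(A1)}, {\rm(A3)} and $\theta\ne1$, and let $a,b\in\mathbb R$. Then, for every $j$, problem \eqref{eig} has an eigenvalue of the form
\begin{equation}\label{branch}
i\omega_jU+\delta_j\sqrt U+o(\sqrt U)\qquad\text{as }U\to\infty .
\end{equation}
Moreover, $\Lambda(U)/\sqrt U\to\gamma_*$, and the number of eigenvalues with positive real part tends to infinity.
\end{theorem}

\begin{remark}
If $\theta=1$, testing \eqref{eig} by $\xi$ gives $\Re\lambda\,[\xi,\xi]+\|\cA\xi\|^2=-\Re(\cM\xi,\cA\xi)$. Hence $\Lambda(U)\le\frac14\max\{a^2,b^2\}$ for all $U$ in this case.
\end{remark}

The first part of the next result does not require a homogeneous equilibrium.

\begin{theorem}\label{Tnon}
Assume {\rm(A1)--(A3)} and $\theta\ne1$. There are $U_0,c_*>0$, depending only on $\Omega,w,\tau,\sigma$, such that the following holds for $U\ge U_0$ and $m\in(-1,1)$.

{\rm(i)} Let $r\in(0,1)$ be such that $|f''|+|f_\Gamma''|\le c_*U^{1/4}$ on $[-r,r]$. Then the set of $\rho_0\in X_m$ for which $\|\rho(t)\|_\infty\le r$ for all sufficiently large $t$ is meager in $X_m$.

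{\rm(ii)} Let $f'(m)=f_\Gamma'(m)$. There is a real $v_U\in\cW\cap\cH_0$ such that every solution with initial datum $m+sv_U\in X_m$, $s\ne0$, attains a value $r$ with
\[
|f'(r)-f'(m)|+|f_\Gamma'(r)-f_\Gamma'(m)|>c_*U^{1/4}|r-m| .
\]
\end{theorem}

\begin{remark}
Let both potentials have the form \eqref{flog}, and let $U$ be large. Then (i) gives $\limsup_{t\to\infty}\|\rho(t)\|_\infty\ge1-CU^{-1/4}$ for generic data. By (ii), there are arbitrarily small perturbations of a homogeneous equilibrium that come within $\exp(-cU^{1/4})$ of a pure phase. These statements concern the maximum norm. We do not estimate the volume of the region where $|\rho|$ is close to~$1$.
\end{remark}

\begin{corollary}\label{Cconv}
Assume {\rm(A1)--(A3)}, let $f=f_\Gamma$ be convex, and let $m\in(-1,1)$. Then $m$ is the only stationary solution in $X_m$. If $\theta=1$, every solution starting in $X_m$ converges to $m$ exponentially in $\cV$, for every $U$. If $\theta\ne1$ and $U$ is large enough, the set of $\rho_0\in X_m$ for which $\rho(t)$ has a limit in $\cH$ as $t\to\infty$ is meager.
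\end{corollary}

In our last result, $w$ is tangent to $\Gamma$ but does not vanish there. The identity \eqref{skew} and the definition of $\Lambda(U)$ are unaffected.

\begin{theorem}\label{Tball}
Assume {\rm(A1)}. Let $\Omega$ be the unit ball, $w(x)=(-x_2,x_1,0)$, and $a,b\ge0$. Then, for all sufficiently large $U$,
\[
\begin{array}{ll}
\Lambda(U)<0 &\quad\text{if }\ \theta<1,\\[1mm]
\Lambda(U)\asymp U^{1/2} &\quad\text{if }\ 1<\theta\le4+2\sqrt2,\\[1mm]
\Lambda(U)\asymp U^{4/7} &\quad\text{if }\ \theta>4+2\sqrt2 .
\end{array}
\]
\end{theorem}

\section{The linearized system}\label{Slin}

In this section, we assume (A1), (A3) and $\theta\ne1$. For $g,h\in\cH$, we study solutions $\xi,\eta\in\cW$ of
\begin{equation}\label{res}
\lambda\xi+U\cB\xi+\cA\eta=h,\qquad \eta=\lambda\cT\xi+\cA\xi+g,
\end{equation}
where $\Re\lambda>0$ and $|\lambda|$ is large. We put $k:=\sqrt{\tau\lambda}$, so that $\Re k\ge|k|/\sqrt2$.

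Near $\Gamma$ we use the coordinates $x=y-d\,\nu(y)$, with $y\in\Gamma$ and $0\le d<d_0$. We fix $\chi\in C_c^\infty([0,d_0))$ equal to $1$ near $0$ and define
\[
(Ev)(x):=\chi(d)\,e^{-kd}\,v(y)\qquad\text{for }v\in H^2(\Gamma).
\]
Then $Ev\in\cW$ has trace $v$ and normal derivative $kv$.

\begin{lemma}\label{Llayer}
For $v\in H^2(\Gamma)$ and $\psi\in\cV$, we have
\begin{align}
\|(k^2-\Delta)Ev\|_{L^2(\Omega)}&\le C|k|^{1/2}\|v\|_\Gamma+C|k|^{-1/2}\|v\|_{H^2(\Gamma)},\label{E1}\\
\Bigl|\int_\Omega Ev\,\overline\psi-\frac1k\int_\Gamma v\overline\psi\Bigr|&\le C|k|^{-3/2}\|v\|_\Gamma\|\psi\|_\cV,\label{E2}\\
|(\cB Ev,\psi)|&\le C|k|^{-2}\|v\|_{H^1(\Gamma)}\bigl(\|\psi\|_\Gamma+|k|^{-1/2}\|\psi\|_\cV\bigr).\label{E3}
\end{align}
\end{lemma}

\begin{proof}
With $V:=\chi(d)v(y)$, we have
\[
(k^2-\Delta)Ev=e^{-kd}\bigl(k(\Delta d)V+2k\chi'(d)v-\Delta V\bigr),
\]
which gives \eqref{E1}. Integration along normals shows that
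\begin{equation}\label{normal}
\|\psi(\cdot,d)-\psi_\Gamma\|_\Gamma\le Cd^{1/2}\|\psi\|_\cV .
\end{equation}
The Jacobian of the coordinates is $1+O(d)$, and $\int_0^\infty e^{-ks}\,ds=1/k$. This yields \eqref{E2}.

Since $w=0$ on $\Gamma$, we have $|w|\le Cd$ and $\nu\cdot\partial_\nu w=\operatorname{div}w=0$ on $\Gamma$. Hence $|w\cdot\nabla d|\le Cd^2$, and therefore
\[
|w\cdot\nabla Ev|\le Ce^{-d\Re k}\bigl(d\,|\nabla_\Gamma v|+|k|d^2|v|\bigr)\le C|k|^{-1}e^{-|k|d/2}\bigl(|\nabla_\Gamma v|+|v|\bigr).
\]
Together with \eqref{normal}, this proves \eqref{E3}.
\end{proof}

\step{Removal of the boundary layer}
Let $q:=(\theta-1)k/(k+\theta)$. Then
\begin{equation}\label{q}
\sigma\lambda(1+q)+qk=\tau\lambda,\qquad 1+q=\theta-\theta q/k .
\end{equation}
Given a solution of \eqref{res}, we define $\phi:=\xi-\frac q{1+q}E\xi_\Gamma\in\cW$. Thus
\begin{equation}\label{split}
\xi=\phi+qE\phi_\Gamma,\qquad \|\xi\|\le C\|\phi\| .
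\end{equation}
By the first identity in \eqref{q}, the second equation in \eqref{res} becomes $\eta=\tau\lambda\phi+\cD\phi+g$, where
\[
\cD\phi:=\bigl(-\Delta\phi+q(k^2-\Delta)E\phi_\Gamma,\ \ (1+q)(\cA\phi)_\Gamma-q\,\partial_\nu\phi\bigr).
\]
The coefficient of $\lambda$ is now the same in the bulk and on the boundary.

We note that $1+q\to\theta>0$ as $|\lambda|\to\infty$, and that $\|\partial_\nu\phi\|_\Gamma\le\varepsilon\|\phi\|_\cW+C_\varepsilon\|\phi\|_\cV$ for every $\varepsilon>0$. Hence \eqref{ell}, \eqref{E1} and Young's inequality give, for large $|\lambda|$,
\begin{align}
\Re(\cD\phi,\cA\phi)&\ge c\|\phi\|_\cW^2-C\|\phi\|_\cV^2-C|\lambda|^{1/2}\|\phi\|_\Gamma^2,\label{D1}\\
\|\cD\phi\|&\le C\|\phi\|_\cW+C|\lambda|^{1/4}\|\phi\|_\Gamma .\label{D2}
\end{align}

Next, we test the first equation in \eqref{res} by $\psi\in\cW$. By the second identity in \eqref{q},
\[
\lambda(\xi,\psi)+\tau\lambda(\phi,\cA\psi)=\lambda[\phi,\psi]+\lambda q\Bigl(\int_\Omega E\phi_\Gamma\,\overline\psi-\frac\theta k\int_\Gamma\phi\overline\psi\Bigr).
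\]
We insert \eqref{E2} and use $\lambda q(1-\theta)/k=-c_0\sqrt\lambda+O(1)$. The result is the identity
\begin{equation}\label{main}
\begin{split}
&\lambda[\phi,\psi]+U(\cB\phi,\psi)+(\cD\phi,\cA\psi)\\
&\qquad=c_0\sqrt\lambda\int_\Gamma\phi\overline\psi-qU(\cB E\phi_\Gamma,\psi)+R(\psi)-(g,\cA\psi)+(h,\psi),
\end{split}
\end{equation}
where $|R(\psi)|\le C|\lambda|^{1/4}\|\phi\|_\cV\|\psi\|_\cV$. The first term on the right-hand side is the source of the instability.

\begin{lemma}\label{Lseq}
Consider a sequence of solutions of \eqref{res} with $U_n\to\infty$ and $\Re\lambda_n\ge\varepsilon\sqrt{U_n}$ for some $\varepsilon>0$. Suppose that $\phi_n\to\phi_*$ weakly in $\cV$, and that $U_n^{-1/4}g_n\to0$ and $U_n^{-1/2}h_n\to h_*$ in $\cH$.

{\rm(a)} If $\lambda_n/U_n\to i\omega$ with $\omega\in\mathbb R$, then $\cS\phi_*=i\omega\phi_*$. Moreover, for every $j$ with $\omega_j=\omega$,
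\begin{equation}\label{solv}
\frac{\lambda_n-i\omega U_n}{\sqrt{U_n}}\,[\phi_n,e_j]\to\delta_j[\phi_*,e_j]+(h_*,e_j).
\end{equation}

{\rm(b)} If $[\phi_n,\phi_n]=1$ and $h_*=0$, then there is $j$ such that, along a subsequence, $\lambda_n=i\omega_jU_n+\delta_j\sqrt{U_n}+o(\sqrt{U_n})$.
\end{lemma}

\begin{proof}
We omit the index $n$.

\step{A priori estimate}
We take $\psi=\phi$ in \eqref{main} and consider real parts. By \eqref{skew}, \eqref{D1} and the boundedness of $\phi$ in $\cV$,
\begin{equation}\label{apr}
\Re\lambda\,[\phi,\phi]+c\|\phi\|_\cW^2\le C|\lambda|^{1/2}\|\phi\|_\Gamma^2+CU|(\cB E\phi_\Gamma,\phi)|+C\bigl(|\lambda|^{1/4}+\|g\|^2+\|h\|\bigr).
\end{equation}
By \eqref{E3},
\begin{equation}\label{drift}
U|(\cB E\phi_\Gamma,\psi)|\le CU|\lambda|^{-1}\|\psi\|_\cV\le C\sqrt U\,\|\psi\|_\cV .
\end{equation}
Recalling \eqref{D2}, we obtain
\begin{equation}\label{apr2}
\Re\lambda\,[\phi,\phi]+\|\phi\|_\cW^2+\|\cD\phi\|^2\le C\bigl(|\lambda|^{1/2}+U^{1/2}\bigr).
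\end{equation}

\step{Proof of (a)}
Here \eqref{apr2} gives $\|\cD\phi\|\le CU^{1/4}$. We divide \eqref{main} by $U$ and pass to the limit. This yields $i\omega[\phi_*,\psi]+(\cB\phi_*,\psi)=0$ for $\psi\in\cW$, and so $\cS\phi_*=i\omega\phi_*$ by density.

Now let $\omega=\omega_j$. Then $U/|\lambda|$ is bounded, and $(\cB\phi,e_j)=-i\omega[\phi,e_j]$. Thus \eqref{main} with $\psi=e_j$ reads
\[
(\lambda-i\omega U)[\phi,e_j]=c_0\sqrt\lambda\int_\Gamma\phi\,\overline e_j+(h,e_j)+O(U^{1/4}).
\]
By the choice of the basis, $\int_\Gamma\phi_*\overline e_j=[\phi_*,e_j]\int_\Gamma|e_j|^2$. Dividing by $\sqrt U$, we find \eqref{solv}.

\step{Proof of (b)}
We take $\psi=\phi$ in \eqref{main} and use \eqref{apr2}. This gives $|\lambda|\le C(U+|\lambda|^{1/2})$, whence $|\lambda|\le CU$ and $\Re\lambda\le C\sqrt U$. So $\lambda/U\to i\omega$ along a subsequence, with $\omega$ real, and (a) applies. Moreover, \eqref{apr} implies
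\begin{equation}\label{low}
\varepsilon\sqrt U\le C|\lambda|^{1/2}\|\phi\|_\Gamma^2+CU|(\cB E\phi_\Gamma,\phi)|+o(\sqrt U).
\end{equation}

We claim that the second term on the right is $o(\sqrt U)$. If $\omega\ne0$, it is bounded by \eqref{drift}. If $\omega=0$, then $\cB\phi_*=0$, and \eqref{skew} gives $(\cB E\phi_\Gamma,\phi)=(\cB E\phi_\Gamma,\phi-\phi_*)$. Since $\|\phi-\phi_*\|_\Gamma\to0$, this is $o(|\lambda|^{-1})$ by \eqref{E3}. As $|\lambda|\ge\varepsilon\sqrt U$, the claim follows.

In the limit, \eqref{low} becomes $\varepsilon\le C|\omega|^{1/2}\|\phi_*\|_\Gamma^2$. Hence $\omega\ne0$ and $\phi_*\ne0$. We choose $j$ with $\omega_j=\omega$ and $[\phi_*,e_j]\ne0$, and we conclude by \eqref{solv}.
\end{proof}

\begin{corollary}\label{Cres}
Let $K_U$ be one of the following sets:
\begin{itemize}
\item the half-plane $\Re\lambda\ge\gamma\sqrt U$, where $\gamma>\gamma_*$;
\item the line $\Re\lambda=\gamma\sqrt U$, where $\gamma>0$ differs from all $\gamma_j$;
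\item the circle $\{i\omega_jU+z\sqrt U:\ |z-\delta_j|=\varepsilon\}$, where $0<\varepsilon<\gamma_j$ and $|\delta_l-\delta_j|\ne\varepsilon$ for all~$l$.
\end{itemize}
Then, for large $U$ and $\lambda\in K_U$, every solution of \eqref{res} satisfies
\begin{equation}\label{resest}
\|\xi\|+\|\phi\|_\cV\le C\bigl(U^{-1/4}\|g\|+U^{-1/2}\|h\|\bigr).
\end{equation}
\end{corollary}

\begin{proof}
Otherwise, by \eqref{split}, we could normalize a sequence of solutions so that Lemma~\ref{Lseq}(b) applies to a subsequence. Its conclusion is incompatible with $\lambda_n\in K_{U_n}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Tlin}]
If $g=\cM\xi$, the term containing $g$ in \eqref{resest} can be absorbed for large $U$. The first case of Corollary~\ref{Cres} then shows that $\limsup\Lambda(U)/\sqrt U\le\gamma_*$. Since infinitely many $\omega_j$ are distinct, the remaining assertions follow from \eqref{branch}.

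We fix $j$ and an arbitrarily small $\varepsilon$ as in the third case of the corollary. Suppose that, for a sequence $U\to\infty$, no number $\lambda=i\omega_jU+z\sqrt U$ with $|z-\delta_j|\le\varepsilon$ is an eigenvalue. The map
\[
(\xi,\eta)\mapsto(\lambda\xi+U\cB\xi+\cA\eta,\ \ \eta-\lambda\cT\xi-\cA\xi-\cM\xi)
\]
from $\cW^2$ to $\cH^2$ is a compact perturbation of the isomorphism $(\xi,\eta)\mapsto(\eta+\cA\eta,-\xi-\cA\xi)$. Elements of its kernel satisfy $\xi\in\cH_0$, because $\lambda\ne0$. Hence it is injective, and thus invertible.

We may therefore solve \eqref{res} with $g=\cM\xi$ and $h=\sqrt U\,h_*$, where $h_*\in\cH$ is defined by $(h_*,\psi)=[e_j,\psi]$ for $\psi\in\cV$. This definition makes sense because $e_j\in\cW$. The function $\Theta_U(z):=[\phi,e_j]$ is holomorphic near the closed disc $|z-\delta_j|\le\varepsilon$.

On the boundary circle, $\phi$ is bounded in $\cV$ by \eqref{resest}. For each $z$ on this circle, \eqref{solv} shows that every weak limit point $\phi_*$ satisfies $z[\phi_*,e_j]=\delta_j[\phi_*,e_j]+1$. Thus $\Theta_U(z)\to(z-\delta_j)^{-1}$ pointwise and boundedly. It follows that $0=\oint\Theta_U\,dz\to2\pi i$, which is absurd.
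\end{proof}

\section{Longtime behavior of the state system}\label{Snon}

We first keep the assumptions of Section~\ref{Slin}, and we fix $\gamma\in(0,\gamma_*)$ different from all $\gamma_j$. The equation $(\lambda-\cL)\xi=-\cG^{-1}\cP g$ is equivalent to \eqref{res} with $h=0$. By Corollary~\ref{Cres}, there are $C_1$ and $U_0$ such that
\begin{equation}\label{line}
\|(\lambda-\cL)^{-1}\cG^{-1}\cP g\|\le C_1U^{-1/4}\|g\|\qquad\text{for }U\ge U_0\text{ and }\Re\lambda=\gamma\sqrt U .
\end{equation}
We enlarge $U_0$ so that, by Theorem~\ref{Tlin} with $a=b=0$, the operator $\cL$ has an eigenvalue $\lambda_0$ with $\Re\lambda_0>\gamma\sqrt U$. We choose a corresponding eigenvector $\xi_0$ with $v_U:=\Re\xi_0\ne0$, and we put $c_*:=1/(2C_1)$.

In the rest of this section, $U$ is fixed and constants may depend on it. We consider mild solutions of
\begin{equation}\label{pert}
\xi'=\cL\xi-\cG^{-1}\cP\cM(t)\xi,
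\end{equation}
where $\cM(t)$ is multiplication by a pair of real, bounded and measurable functions of space and time. For $t_0\ge0$, we set
\[
N_{t_0}(\xi):=\Bigl(\int_{t_0}^\infty e^{-2\gamma\sqrt U(t-t_0)}\|\xi(t)\|^2\,dt\Bigr)^{1/2}.
\]

\begin{lemma}\label{Ldich}
Let $U\ge U_0$, let $\|\cM(t)\|\le c_*U^{1/4}$ for $t\ge t_0$, and let $\xi$ solve \eqref{pert} on $[t_0,\infty)$.

{\rm(a)} If $N_{t_0}(\xi)<\infty$, then $N_{t_0}(\xi)\le C_2\|\xi(t_0)\|$, with $C_2$ independent of $\cM$.

{\rm(b)} If $\xi(t_0)=v_U$, then $N_{t_0}(\xi)=\infty$.
\end{lemma}

\begin{proof}
We may take $t_0=0$. For a function $y$ on $\mathbb R$, let $N(y)$ be the norm of $e^{-\gamma\sqrt Ut}y$ in $L^2(\mathbb R;\cH)$. Suppose that $y'=\cL y-\cG^{-1}\cP g$ on $\mathbb R$, with $N(y)$ and $N(g)$ finite. Taking the Fourier transform of $e^{-\gamma\sqrt Ut}y$, and using \eqref{line} and Plancherel's theorem, we get
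\begin{equation}\label{planch}
N(y)\le C_1U^{-1/4}N(g).
\end{equation}

For (a), let $y=0$ for $t<0$ and $y=\min\{t,1\}\,\xi$ for $t\ge0$. Then $g=\cM y-\mathbf 1_{(0,1)}\cG\xi$, so that $N(y)\le\frac12N(y)+C\|\xi\|_{L^2(0,1;\cH)}$. By Gronwall's lemma, the last norm is at most $C\|\xi(0)\|$.

For (b), let $y=\Re(e^{\lambda_0t}\xi_0)$ for $t<0$ and $y=\xi$ for $t\ge0$. Since $\cL$ is real, $g=\mathbf 1_{(0,\infty)}\cM y$. If $N_0(\xi)$ were finite, then $N(y)$ would be finite too, and \eqref{planch} would give $N(y)\le\frac12N(y)$. This contradicts $v_U\ne0$.
\end{proof}

\begin{lemma}\label{Ldense}
For every $T>0$, the map $\xi(0)\mapsto\xi(T)$ defined by \eqref{pert} has dense range in $\cH_0$.
\end{lemma}

\begin{proof}
We use the inner product $(\cG\cdot,\cdot)$. Then \eqref{pert} has the form $\xi'+A\xi=B(t)\xi$, with $A=\cG^{-1}\cA$ positive and self-adjoint and $B(t)$ uniformly bounded. Let $p_T$ be orthogonal to the range, and solve $-p'+Ap=B(t)^*p$ with $p(T)=p_T$. The inner product of $\xi(t)$ and $p(t)$ is constant, so $p(0)=0$.

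The backward uniqueness theorem \cite{BT} states that a function $y\in H^1(s,T;\cH_0)\cap L^2(s,T;D(A))$ with $\|y'+Ay\|\le C\|y\|$ and $y(T)=0$ vanishes. It applies to $y(t)=p(T-t)$ for every $s>0$. By continuity, $p_T=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Tnon}]
We begin with (ii). Since $\cP F(m)=0$, the function $\xi=(\rho-m)/s$ solves \eqref{pert} with $\xi(0)=v_U$. The coefficients of $\cM(t)$ are the difference quotients of $f'$ and $f_\Gamma'$ between $\rho$ and $m$, set equal to zero where $\rho=m$. If the assertion failed, we would have $\|\cM(t)\|\le c_*U^{1/4}$ for all $t$. As $\xi$ is bounded, this contradicts Lemma~\ref{Ldich}(b).

We turn to (i). By Theorem~\ref{Twp}, the set in question is the union over $n\in\mathbb N$ of the sets
\[
\mathcal F_n:=\{\rho_0\in X_m:\ \|\rho(t)\|_\infty\le1-\tfrac1n\text{ for }t\ge0,\ \ \|\rho(t)\|_\infty\le r\text{ for }t\ge n\}.
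\]
The difference of two solutions solves \eqref{pert}, with coefficients that are averages of $f''$ and $f_\Gamma''$ between them. If data in $\mathcal F_n$ converge to some $\rho_0\in X_m$, these coefficients are uniformly bounded on bounded time intervals. By Gronwall's lemma, the solutions converge in $\cH$ at each time. Thus $\mathcal F_n$ is closed, and it remains to show that it has empty interior.

Suppose that $\rho_0$ is an interior point, with solution $\rho$. Let $\zeta\in\cW\cap\cH_0$ be real. For small $s\ne0$, let $\rho^s$ be the solution with datum $\rho_0+s\zeta\in\mathcal F_n$. Then $\xi^s:=(\rho^s-\rho)/s$ solves \eqref{pert} with an operator $\cM^s(t)$ that is bounded uniformly in $s$ and $t$, and whose norm is at most $c_*U^{1/4}$ for $t\ge n$. Each $\xi^s$ is bounded in time, so Lemma~\ref{Ldich}(a) gives
\[
N_n(\xi^s)\le C_2\|\xi^s(n)\| .
\]

Let $\cM(t)$ be multiplication by $(f''(\rho),f_\Gamma''(\rho_\Gamma))$, and let $\xi$ solve the corresponding equation \eqref{pert} with $\xi(0)=\zeta$. As $s\to0$, the coefficients of $\cM^s$ converge to those of $\cM$, boundedly and locally in measure. By dominated convergence and Gronwall's lemma, $\xi^s\to\xi$ in $C^0([0,T];\cH)$ for every $T$. Fatou's lemma then yields
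\begin{equation}\label{all}
N_n(\xi)\le C_2\|\xi(n)\| .
\end{equation}
By Lemma~\ref{Ldense}, the values $\xi(n)$ obtained in this way are dense among the real elements of $\cH_0$. Using Fatou's lemma again, we see that \eqref{all} holds for every real solution on $[n,\infty)$. The choice $\xi(n)=v_U$ contradicts Lemma~\ref{Ldich}(b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{Cconv}]
Here $\theta$ and $U$ are at first arbitrary. We test the first equation in \eqref{abs} by $\rho-m$. Since $(F(\rho),\cA\rho)=\mathfrak a(f'(\rho),\rho)\ge0$, we obtain
\begin{equation}\label{var}
\frac12\frac d{dt}\|\rho-m\|^2+(\cT\rho',\cA\rho)+\|\cA\rho\|^2\le0,
\end{equation}
where
\begin{equation}\label{var2}
(\cT\rho',\cA\rho)=\frac12\frac d{dt}\Bigl(\tau\int_\Omega|\nabla\rho|^2+\sigma\int_\Gamma|\nabla_\Gamma\rho_\Gamma|^2\Bigr)+(\sigma-\tau)\int_\Gamma\rho_\Gamma'\,\partial_\nu\rho .
\end{equation}
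As $\|\rho-m\|_\cV\le C\|\cA\rho\|$, the assertions on stationary solutions and on the case $\theta=1$ follow.

\step{Global estimates}
Subtracting an affine function from $f$ does not change \eqref{red}, so we may assume $f(m)=f'(m)=0$. Then
\[
\mathcal E:=\frac12\mathfrak a(\rho,\rho)+\int_\Omega f(\rho)+\int_\Gamma f(\rho_\Gamma)\ge0 .
\]
The right-hand side of \eqref{red} is bounded in $\cH$, because $|\rho|\le1$. Testing \eqref{red} by $\rho-m$ and using convexity gives $\int_t^{t+1}\mathcal E\le C$. Testing by $\rho'$ gives $c\|\rho'\|^2+\mathcal E'\le C$. Hence $\mathcal E(t)+\int_t^{t+1}\|\rho'\|^2\le C$ for $t\ge1$.

The monotonicity of $f'$ and Gronwall's lemma yield
\[
\|\rho(t+\varepsilon)-\rho(t)\|\le C\|\rho(s+\varepsilon)-\rho(s)\|\qquad\text{for }0\le t-1\le s\le t\text{ and }\varepsilon>0 .
\]
We integrate in $s$, divide by $\varepsilon$, and let $\varepsilon\to0$. This shows that $\|\rho'(t)\|\le C$ for $t\ge2$. By \eqref{var} and \eqref{ell}, $\rho$ is then bounded in $\cW$.

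\step{Conclusion}
Suppose that $\rho(t)\to\rho_\infty$ in $\cH$. By compactness, the convergence holds in $\cV$ and in $C^0(\overline\Omega)$, and $\partial_\nu\rho(t)\to\partial_\nu\rho_\infty$ in $L^2(\Gamma)$. Since $\rho'$ is bounded,
\[
\int_t^{t+1}\!\!\int_\Gamma\rho_\Gamma'\,\partial_\nu\rho=\int_\Gamma\bigl(\rho_\Gamma(t+1)-\rho_\Gamma(t)\bigr)\partial_\nu\rho_\infty+o(1)=o(1).
\]
So \eqref{var}--\eqref{var2} give $\int_t^{t+1}\|\cA\rho\|^2\to0$, and thus $\rho_\infty=m$. In particular, $\|\rho(t)\|_\infty\le r:=(1+|m|)/2$ for large $t$. If $\theta\ne1$ and $U$ is large, Theorem~\ref{Tnon}(i) applies with this $r$.
\end{proof}

\section{Rigid rotation in a ball}\label{Sball}

This section is devoted to Theorem~\ref{Tball}. We assume its hypotheses and $\theta\ne1$. The threshold $\theta_*:=4+2\sqrt2$ comes from the following lemma.

\begin{lemma}\label{Lphi}
For $K\ge0$, let
\[
\Phi_K(\zeta):=\zeta\bigl(1+i+KS(\zeta)\bigr)+2i\theta,\qquad S(\zeta):=\sqrt{\zeta+2+2i}.
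\]
If $\theta<\theta_*$, no $\Phi_K$ has a zero with $\Re\zeta\ge0$. If $\theta=\theta_*$, all such zeros are purely imaginary and simple. If $\theta>\theta_*$, some $\Phi_K$ with $K>0$ has a zero with $\Re\zeta>0$.
\end{lemma}

\begin{proof}
The only zero of $\Phi_0$ is $-\theta(1+i)$. Let $K>0$. Since $\Re S>0$, all zeros with $\Re\zeta\ge0$ satisfy $|\zeta|\le2\theta$.

For real $y$, write $S(-iy)=p-is$ with $p>0$. Then $p^2-s^2=2$ and $y=2+2ps$. The equation $\Phi_K(-iy)=0$ reads $y(1+i+Kp-iKs)=2\theta$. It is equivalent to $s=1/K$ and $\theta=\theta_K$, where
\[
\theta_K:=(1+ps)\Bigl(1+\frac ps\Bigr)=4+x+\frac2x,\qquad x:=s(p+s).
\]
As $K$ ranges over $(0,\infty)$, so does $x$. Hence $\min_K\theta_K=\theta_*$. An imaginary zero is simple, because there $\Im\Phi_K'(-iy)=-Kyp/(2|S|^2)\ne0$.

By the argument principle, the number of zeros with $\Re\zeta>0$ is constant for $\theta\in(0,\theta_K)$ and for $\theta\in(\theta_K,\infty)$. As $\theta\to0$, such zeros would satisfy $\zeta/\theta\to-2i/(1+i+KS(0))$, and this limit has negative real part. So there are none for $\theta<\theta_K$, nor for $\theta=\theta_K$ by Hurwitz's theorem. As $\theta\to\infty$, we have $\theta^{-1}\Phi_K(\theta^{2/3}\zeta)\to K\zeta^{3/2}+2i$, and this limit has a zero of argument $-\pi/3$. So there is at least one for $\theta>\theta_K$.
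\end{proof}

\begin{proof}[Proof of Theorem~\ref{Tball}]
We proceed in several steps.

\step{Separation of variables}
Problem \eqref{eig} decouples along the spherical harmonics $Y_l^n$, $|n|\le l$, on which $w\cdot\nabla$ acts as multiplication by $in$. If $n=0$, then $\lambda(\cG\xi,\xi)=-\mathfrak a(\xi,\xi)-(\cM\xi,\xi)<0$. Changing the sign of $n$ conjugates the eigenvalues. So we assume $1\le n\le l$ and put
\[
\alpha:=nU,\quad L:=l(l+1),\quad Z:=\tau\lambda+a,\quad Z_\Gamma:=\sigma\lambda+b,\quad \Pi:=\lambda+i\alpha .
\]
The problem becomes
\begin{align}
&\Delta\xi=Z\xi-\eta,&&\Delta\eta=\Pi\xi&&\text{in }\Omega,\label{b1}\\
&(\partial_\nu+L+Z_\Gamma)\xi=\eta,&&(\partial_\nu+L)\eta+\lambda\xi=0&&\text{on }\Gamma.\label{b2}
\end{align}
Let $z_1,z_2$ be the roots of $z^2-Zz+\Pi=0$.

Let $x_j$ be the positive zeros of the Bessel function $J_{l+1/2}$. By interlacing, $j\pi\le x_j\le(j+l)\pi$. By the product formula, the solutions of $\Delta v=zv$ with angular part $Y_l^n$ are the multiples of $|x|^l\prod_j(1+z|x|^2/x_j^2)\,Y_l^n$. For both facts, see \cite[\S15.22, \S15.41]{Wat}. Hence, unless $z$ is one of the $-x_j^2$,
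\[
(\partial_\nu+L)v=M(z)v\ \text{ on }\Gamma,\qquad M(z):=L+l+\sum_j\frac{2z}{z+x_j^2}.
\]
The counting function of the $x_j$ is $x/\pi+O(l)$. In any sector $|\arg z|\le\pi-\varepsilon$, the function $x\mapsto2z/(z+x^2)$ has uniformly bounded variation on $(0,\infty)$, and its integral is $\pi\sqrt z$. An integration by parts gives, uniformly in such a sector,
\begin{equation}\label{M}
M(z)=L+\sqrt z+O(l).
\end{equation}

We now take any sequence of eigenvalues with $U\to\infty$, where $l$ and $n$ may vary. After passing to a subsequence, $|\lambda|/\sqrt\alpha$ either tends to infinity or stays bounded.

\step{First case: $|\lambda|/\sqrt\alpha\to\infty$ and $|\arg\lambda|\le3\pi/4$}
Here $\Pi=o(Z^2)$. We label the roots so that $\kappa:=-z_1=o(|\lambda|)$ and $z_2=\tau\lambda(1+o(1))$. By \eqref{M},
\[
M_2:=M(z_2)=(L+\sqrt{\tau\lambda})(1+o(1)),\qquad |\sigma\lambda+M_2|\asymp|\lambda|+|M_2| .
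\]
The solutions of \eqref{b1} are $\xi=\xi_1+\xi_2$, $\eta=z_2\xi_1+z_1\xi_2$, where $\Delta\xi_j=z_j\xi_j$. The conditions \eqref{b2} read
\begin{align*}
(\partial_\nu+L)\xi_1+(Z_\Gamma-z_2)\xi_1+(Z_\Gamma+M_2-z_1)\xi_2&=0,\\
z_2(\partial_\nu+L)\xi_1+\lambda\xi_1+(\lambda+z_1M_2)\xi_2&=0 .
\end{align*}
Since $Z_\Gamma+M_2-z_1\ne0$, the first condition determines $\xi_2$ from $\xi_1$. In particular, $\xi_1\ne0$. Eliminating $\xi_2$ gives $Q_1(\partial_\nu+L)\xi_1=Q_2\xi_1$, where
\[
Q_1=z_2(Z_\Gamma+M_2-z_1)-\lambda-z_1M_2,\qquad Q_2=z_1M_2(Z_\Gamma-z_2)-\lambda(M_2+z_2-z_1).
\]
We have $Q_1=\tau\lambda(\sigma\lambda+M_2)(1+o(1))$ and
\begin{align*}
Q_1+\sigma Q_2&=(Z_\Gamma-z_2)\bigl(M_2(\sigma z_1-1)+z_1\bigr)+b(M_2+z_2-z_1)-\lambda-z_1M_2\\
&=(\tau-\sigma)\lambda M_2\bigl(1+\sigma\kappa+o(1+|\kappa|)\bigr).
\end{align*}
Thus \eqref{b1}--\eqref{b2} is equivalent to the Robin problem
\begin{equation}\label{robin}
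-\Delta\xi_1=\kappa\xi_1\ \text{ in }\Omega,\qquad \partial_\nu\xi_1+(L+\sigma^{-1}-\epsilon)\xi_1=0\ \text{ on }\Gamma,
\end{equation}
where
\begin{equation}\label{eps}
\epsilon:=\frac{Q_1+\sigma Q_2}{\sigma Q_1}=\frac{\theta-1}\tau\,\frac{M_2}{\sigma\lambda+M_2}\bigl(1+\sigma\kappa+o(1+|\kappa|)\bigr).
\end{equation}
As $1+|\kappa|=o(|\lambda|)$, we have $\epsilon=o(L+|\kappa|^{1/2})$.

We normalize $\int_\Omega|\xi_1|^2=1$ and put
\[
\beta:=\int_\Gamma|\xi_1|^2,\qquad \kappa_0:=\int_\Omega|\nabla\xi_1|^2+(L+\sigma^{-1})\beta .
\]
The angular part of the gradient gives $\kappa_0\ge L\ge2$, and the trace inequality gives $\beta\le C\kappa_0^{1/2}$. Testing \eqref{robin} by $\xi_1$ yields $\kappa=\kappa_0-\epsilon\beta$, where $\epsilon\beta=o(\kappa_0+|\kappa|)$. Therefore
\begin{equation}\label{kappa}
\kappa=\kappa_0(1+o(1)),\qquad \Im\kappa=-\beta\Im\epsilon .
\end{equation}
Testing \eqref{robin} by $x\cdot\nabla\xi_1$ and taking real parts (Rellich's identity), we find
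\[
\bigl(\Re\kappa+|L+\sigma^{-1}-\epsilon|^2-L\bigr)\beta\le3\Re\kappa+2|\epsilon|\,\beta\,\kappa_0^{1/2}.
\]
Since $L\le L^2/2$ and $\epsilon=o(L+\kappa_0^{1/2})$, this implies $(\kappa_0+L^2)\beta\le C\kappa_0$. In particular,
\begin{equation}\label{beta}
\beta\le C,\qquad L\beta\le C\kappa_0^{1/2}.
\end{equation}

The quadratic equation for $z_1$ can be written as
\begin{equation}\label{lam}
\lambda=-\frac{i\alpha}{1+\tau\kappa}-\frac{\kappa^2+a\kappa}{1+\tau\kappa}.
\end{equation}
The last term is $O(\kappa_0)=o(|\lambda|)$. Hence $\lambda=-i\alpha(1+\tau\kappa_0)^{-1}(1+o(1))$, and $|\lambda|\le C\alpha/L\le CU$. Moreover, $M_2=o(|\lambda|)$ because $L\le\kappa_0$, and
\[
M_2/\lambda=|\lambda|^{-1}\bigl(iL+e^{i\pi/4}\sqrt{\tau|\lambda|}\bigr)(1+o(1)).
\]
The imaginary part of this number is comparable to its modulus. The first term on the right of \eqref{lam} has real part $-\alpha\tau\Im\kappa/|1+\tau\kappa|^2$. Using \eqref{eps} and \eqref{kappa}, we arrive at
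\begin{equation}\label{growth}
\Re\lambda=(1+o(1))\frac{(\theta-1)(1+\sigma\kappa_0)}{\sigma(1+\tau\kappa_0)}\,\beta\Bigl(L+\sqrt{\frac{\tau|\lambda|}2}\Bigr)-(1+o(1))\frac{\kappa_0^2+a\kappa_0}{1+\tau\kappa_0}.
\end{equation}
If $\theta<1$, then $\Re\lambda<0$ eventually. If $\theta>1$, then \eqref{beta} gives
\[
\Re\lambda\le C(\kappa_0^{1/2}+\sqrt U)-c\kappa_0\le C\sqrt U .
\]

\step{Existence of eigenvalues in the first case}
Let $\theta>1$ and $l=n=1$. On $(0,x_1^2)$, the function $\kappa\mapsto M(-\kappa)+\sigma^{-1}$ decreases from a positive value to $-\infty$, so it has a zero $\kappa_*$. For $\kappa$ in a small disc around $\kappa_*$, we define $\lambda$ by \eqref{lam} and put $z_1=-\kappa$ and $z_2=Z+\kappa$. Then $|\lambda|\asymp U$ and $|\arg\lambda|\le3\pi/4$. So $\epsilon$ is holomorphic in $\kappa$ and tends to zero uniformly.

By Rouch\'e's theorem, the equation $M(-\kappa)+\sigma^{-1}=\epsilon$ has a root $\kappa\to\kappa_*$. It gives a nontrivial solution of \eqref{robin}, and hence an eigenvalue. Here $\kappa_0\to\kappa_*$, and $\beta$ has a positive limit. By \eqref{growth}, $\Re\lambda\ge c\sqrt U$.

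\step{Second case: $|\lambda|\le C\sqrt\alpha$ and $\Re\lambda\ge0$}
We put
\[
h:=(\alpha/2)^{1/4},\qquad \zeta:=Z/h^2,\qquad K:=L/h .
\]
Then $h\to\infty$, the number $\zeta$ is bounded, $\Re\zeta\ge0$, and $\Pi=2ih^4+O(h^2)$.

For $\Re\zeta\ge0$, the polynomial $z^2-\zeta z+2i$ has no root in $(-\infty,0]$. The product of the square roots of its roots is therefore continuous in $\zeta$. Its square is $2i$, and it equals $1+i$ at $\zeta=0$, so it is always $1+i$. Consequently, $z_1$ and $z_2$ lie in a fixed sector $|\arg z|\le\pi-\varepsilon$, and
\[
|z_j|\asymp h^2,\qquad \sqrt{z_1}\sqrt{z_2}=(1+i)h^2+O(1),\qquad \sqrt{z_1}+\sqrt{z_2}=hS(\zeta)+O(h^{-1}).
\]
Let $M_j:=M(z_j)$, and let $D$ be the divided difference of $M$ at $z_1,z_2$. Arguing as for \eqref{M}, with a function whose variation is now $O(h^{-2})$, we get
\begin{equation}\label{Dd}
D=\sum_j\frac{2x_j^2}{(z_1+x_j^2)(z_2+x_j^2)}=\frac1{\sqrt{z_1}+\sqrt{z_2}}+O(lh^{-2}).
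\end{equation}
Since $x_j\ge j\pi$, we also have $|D|\le C/h$.

Let $\mathsf K$ be the coefficient matrix of \eqref{b1}, whose eigenvalues are $z_1,z_2$. The solutions of \eqref{b1} are parametrized by their boundary values. On these, $\partial_\nu+L$ acts as $M(\mathsf K)=M_1I+D(\mathsf K-z_1I)$, also when $z_1=z_2$. Hence $\lambda$ is an eigenvalue if and only if the following holomorphic function of $\lambda$ vanishes:
\[
Q:=\det\left(M(\mathsf K)+\begin{pmatrix}Z_\Gamma&-1\\ \lambda&0\end{pmatrix}\right)=M_1M_2+Z_\Gamma(M_1-z_1D)+\Pi D+\lambda(1+D).
\]

We claim that $K$ is bounded. Otherwise, $h+l=o(L)$ along a subsequence. Since $\Re Z_\Gamma\ge0$, we then have
\[
0=Q=L(L+Z_\Gamma)(1+o(1))+\Pi D+O(h^2).
\]
As $\Pi D=O(h^3)$, it follows that $l=O(h^{3/4})$ and $\zeta\to0$. By \eqref{Dd}, $h^{-3}L(L+Z_\Gamma)\to-2i/S(0)$. This limit has negative real part, because $\arg S(0)=\pi/8$. That contradicts $\Re Z_\Gamma\ge0$ and proves the claim.

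Thus $l=O(h^{1/2})$. Since $2h^4\le lU$, we obtain
\[
h=O(U^{2/7}),\qquad |\lambda|=O(U^{4/7}).
\]
Moreover, \eqref{M} and \eqref{Dd} give $M_j=O(h)$ and $M_1-z_1D=h\bigl(K+(1+i)/S(\zeta)\bigr)+O(h^{1/2})$. As $Z_\Gamma=h^2\zeta/\theta+O(1)$, we conclude that
\begin{equation}\label{Q}
\theta S(\zeta)\,h^{-3}Q=\Phi_K(\zeta)+O(h^{-1/2}).
\end{equation}
This expansion is uniform for bounded $K$ and bounded $\zeta$ with $\Re\zeta\ge0$, whether or not $\lambda$ is an eigenvalue.

Along our sequence, every limit point of $(K,\zeta)$ solves $\Phi_K(\zeta)=0$. If $\theta<\theta_*$, Lemma~\ref{Lphi} shows that the second case does not occur. If $\theta=\theta_*$, the limiting zero is simple. Then $\zeta$ lies within $O(h^{-1/2})$ of a zero of $\Phi_K$, and that zero has nonpositive real part. Hence $\Re\lambda=O(h^{3/2})=O(U^{3/7})$.

\step{Existence of eigenvalues in the second case}
Let $\theta>\theta_*$. By Lemma~\ref{Lphi}, we can choose $K_0>0$ and $\zeta_0$ with $\Phi_{K_0}(\zeta_0)=0$ and $\Re\zeta_0>0$. We take $n=l=\lfloor(K_0^4U/2)^{1/7}\rfloor$. Then $K\to K_0$ and $h^2\asymp U^{4/7}$. By \eqref{Q} and Hurwitz's theorem, there are eigenvalues with $\zeta\to\zeta_0$. They satisfy $\Re\lambda\ge cU^{4/7}$.

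\step{Conclusion}
If $\theta<1$, neither case admits a sequence of eigenvalues with $\Re\lambda\ge0$. Since each right half-plane contains finitely many eigenvalues, $\Lambda(U)<0$ for large $U$. If $1<\theta\le\theta_*$, both cases give $\Re\lambda=O(U^{1/2})$. If $\theta>\theta_*$, both give $\Re\lambda=O(U^{4/7})$. The two existence steps supply the matching lower bounds.
\end{proof}

\end{document}
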